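# Resonant Kernel Widths in Radius Margin Bounds for Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

The width $\sigma$ of the RBF kernel is usually chosen on a coarse grid or by gradient descent on a radius margin bound. Both methods presume that the good values of $\sigma$ fill a fairly wide region. We ask how narrow this region can be. For L1- and L2-SVM in dimension $n$, we show that a minimum of value $B$ has width at least $\min(B,n)^{-1/2}$ in $\ln\sigma^2$, up to a logarithmic factor. This exponent is attained, because the kernel can resonate with the decision boundary. For a noiseless problem with a convex boundary, and any sample size that is a power of $n$, the test error tends to zero when $1/(2\sigma^2)$ is an integer. At every other fixed width, and for every cost parameter, the SVM is asymptotically no better than a constant classifier. We also find how the bound grows with the distance from the integers. Finally, for a general family of boundaries, we prove that the resonant values of $1/(2\sigma^2)$ form the empty set, the whole half-line, or a sequence $k_0\gamma_0,(k_0+1)\gamma_0,\ldots$.

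## 1 Introduction

The accuracy of a support vector machine (SVM) with the RBF kernel depends on two parameters. Radius margin (RM) bounds on the leave-one-out error (Vapnik and Chapelle, 2000) are a cheap guide to choosing them, since they can be differentiated (Chapelle et al., 2002). Chung et al. (2003) argued that such a bound should be judged by whether its minima lie in a good region. They searched for these minima with 21 values of $\ln\sigma^2$ and with a quasi-Newton method. Either search needs the good region to have some width. This paper determines how small that width can be.

We begin with the formulation. Let $x_1,\ldots,x_l\in\mathbb R^n$ be distinct, with labels $y_i\in\{1,-1\}$ of both signs. Write

$$K(x,x')=\phi(x)^T\phi(x')=e^{-\gamma\|x-x'\|^2},\qquad \gamma=\frac1{2\sigma^2}.$$

For $f(x)=w^T\phi(x)+b$, put $\xi_i=(1-y_if(x_i))_+$. L1-SVM ($d=1$) and L2-SVM ($d=2$) solve

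$$W=\min_{w,b}\ \|w\|^2+\frac{2C}{d}\sum_{i=1}^l\xi_i^d. \tag{1.1}$$

At a solution, $w=\sum_i\alpha_iy_i\phi(x_i)$, where the dual variables satisfy $\alpha_i\ge0$ and $y^T\alpha=0$. With $\beta$ ranging over probability vectors, the smallest sphere containing all $\phi(x_i)$ has squared radius $R^2=\max_\beta(1-\beta^TK\beta)$. The two bounds implemented in (Chung et al., 2003) are

$$B(C,\gamma)=SW,\qquad S=\begin{cases}R^2+\Delta/C&\text{for L1-SVM},\\ \max_\beta\big(1+\frac1C-\beta^T(K+\frac IC)\beta\big)&\text{for L2-SVM},\end{cases} \tag{1.2}$$

where $\Delta\ge1/4$ is fixed. All our results cover both. We set $B^*(\gamma)=\inf_{C>0}B(C,\gamma)$.

Several facts about the dependence on $\sigma$ are known. Cristianini et al. (1999) used the smoothness of the margin to adapt the kernel, and Keerthi and Lin (2003) described the limits of small and large $\sigma$. Giesen et al. (2014) follow the solution path to a given additive accuracy, with problem-dependent constants. The best data-independent estimate that we know comes from the nesting of Gaussian function spaces (Steinwart et al., 2006). Raising $\gamma$ to $\gamma'$ multiplies squared norms by at most $(\gamma'/\gamma)^{n/2}$, so $\partial\ln W/\partial\ln\gamma\le n/2$.

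In high dimension, kernel regression on inputs with concentrated norm behaves like polynomial regression (El Karoui, 2010; Ghorbani et al., 2021), and this persists over a wide range of scalings (Donhauser et al., 2021). We know of no earlier example in which learning succeeds only at isolated widths.

We answer four questions.

1. How narrow can the good region be?

   Section 2 bounds the slope of $\ln B$ in both directions by about $\sqrt{\min(B,n)}$.

2. Can it really be that narrow?

   Section 3 gives a problem where the bound has a well of this width at every integer $\gamma$.

3. Are the wells an artifact of the bound?

   They are not. Section 4 shows that the test error is asymptotically zero at the integers and trivial between them.

4. Which other patterns can occur?

   Section 5 classifies the resonant widths for a general family of boundaries.

## 2 Slope of the RM Bounds

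We first record some elementary relations.

**Lemma 1** *Every solution of (1.1) satisfies*

$$\|w\|^2\le\sum_i\alpha_i\le W,\qquad |b|\le\|w\|+1,\qquad \sum_i\xi_i^d\le2B.$$

*Moreover, $1-K(x_i,x_j)\le2R^2\le2S$ and $B\ge1$.*

**Theorem 1** *There is an absolute constant $c_0$ such that, for every data set and all $C,\gamma>0$,*

$$\left|\frac{\partial\ln B}{\partial\ln\gamma}\right|\le L(B)\equiv\min\Big\{3\sqrt B,\ c_0\big(\sqrt{n\ln(eB)}+\ln(eB)\big)\Big\}.$$

Appendix A proves both statements. Theorem 1 has three consequences.

1. The function $B^{-1/2}$ is Lipschitz in $\ln\sigma^2$ with constant $3/2$, whatever the data, the dimension and $C$ may be.

2. If $B(C,\gamma_0)=B_0$, then $B(C,\gamma)\le2B_0$ whenever $|\ln(\gamma/\gamma_0)|\le\ln2/L(2B_0)$.

3. Taking $f=0$ in (1.1) gives $B(1,\gamma)=O(l)$. Hence a grid with
$$O\big(\min\{\sqrt l,\ \sqrt{n\ln l}+\ln l\}\big) \tag{2.1}$$
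points per unit of $\ln\sigma^2$ finds the minimum of $B^*$ on an interval within a factor of two.

## 3 RM Bounds on an Egg-Shaped Problem

Write $x=(z,v)\in\mathbb R\times\mathbb R^{n-1}$ and consider the convex, egg-shaped set

$$\{x: z>0,\ \|x\|^2<3+\ln z\}.$$

We place one class just inside it and the other just outside.

Fix $a>0$, $0<\kappa<a/2$ and $0<p<1/2$. Let $l=\lceil n^a\rceil$ and $\rho=n^{-\kappa}$. Draw independently a label $y$ with $\Pr(y=1)=p$, a uniform $s\in[-1,0]$, and a uniform unit vector $u\in\mathbb R^{n-1}$. Set

$$x=(e^s,ru),\qquad r=\sqrt{q(s)-y\rho},\qquad q(s)=3+s-e^{2s}. \tag{3.1}$$

Then $\|x\|^2=3+\ln z-y\rho$, and $1\le r\le2$ for large $n$. The training set consists of $l$ independent draws. "With high probability" means with probability tending to one as $n\to\infty$.

The role of the integers can be seen informally. Every decision function has the form $e^{-\gamma\|x\|^2}G(x)+b$ with $G$ entire. In high dimension it is expensive for $G$ to depend on $\|v\|$, so suppose that it depends only on $z$. The decision function then vanishes on the surface of the egg exactly when $G(z)=-be^{3\gamma}z^\gamma$. For $b\ne0$, this is entire only if $\gamma$ is an integer.

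To state the precise result, let $\epsilon(\gamma)$ be the distance from $\gamma$ to the nearest integer, and define

$$\Lambda(\nu)=\min\big\{a,\ 2\kappa+\lfloor\kappa/\nu\rfloor(1-2\nu)_+\big\}. \tag{3.2}$$

**Theorem 2** *Let $\Gamma\subset(0,\infty)$ be compact, let $\eta,\nu>0$, and suppose that $\kappa/\nu$ is not an integer. With high probability, the following hold for all $\gamma\in\Gamma$ simultaneously.*

*(i) If $\epsilon(\gamma)\le n^{-\nu}$, then $B^*(\gamma)\le B(1,\gamma)=O(n^{\Lambda(\nu)})$.*

*(ii) If $\epsilon(\gamma)\ge n^{-\nu}$, then $B^*(\gamma)\ge n^{\Lambda(\nu)-\eta}$.*

Appendices B and C contain the proof. Formula (3.2) says the following.

1. At each integer the bound is $O(n^{2\kappa})$. At any fixed distance from the integers it is $l^{1-o(1)}$, even with the best $C$.

2. The walls of a well can be abrupt. For $l=n$ and $\kappa=1/5$, the bound is $O(l^{2/5})$ within distance $l^{-1/5-\eta}$ of an integer. Beyond distance $l^{-1/5+\eta}$ it is already $l^{1-o(1)}$.

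3. We have $\Lambda(\nu)>2\kappa$ as soon as $\nu<\min(\kappa,1/2)$. A well at level $B_0=n^{2\kappa}$ therefore has width $\min(B_0,n)^{-1/2+o(1)}$. Thus neither square root in Theorem 1 can be replaced by a smaller power.

## 4 Test Error at and between the Resonances

A large upper bound does not imply a large error, since a classifier may have the right sign with a tiny margin. For the egg problem, however, the bound describes the SVM correctly.

**Theorem 3** *Consider L1- or L2-SVM on the problem (3.1), and let $\eta>0$.*

*(i) Let $\gamma$ be a fixed positive integer. With high probability, the test error is at most $\eta$ for $C=1$, and also for every $C$ with $B(C,\gamma)\le B(1,\gamma)$.*

*(ii) Let $\Gamma\subset(0,\infty)$ be a compact set containing no integer. With high probability, the test error is at least $p-\eta$ for all $\gamma\in\Gamma$ and all $C>0$.*

Appendix D gives the proof. The constant classifier $-1$ has error $p$, and $p$ may be arbitrarily close to $1/2$. The exponent $a$ is also arbitrary. Even with $n^{100}$ training points, the SVM succeeds at $\gamma=1$ and $\gamma=2$ and fails at $\gamma=1.01$, once $n$ is large.

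## 5 Resonant Widths for General Boundaries

Let $U\subset\mathbb R^m$ be an open ball. Let $h$ be bounded and continuous on $U$, with $\inf_U(h(z)-\|z\|^2)>0$. For $n>m$ and small $\rho>0$, define class $y$ to be

$$\{x=(z,v)\in U\times\mathbb R^{n-m}:\ \|x\|^2=h(z)-y\rho\}.$$

The classes are $O(\rho)$ apart, so any $f$ with $yf\ge1$ on both has $\|w\|$ of order at least $1/\rho$. We call $\gamma$ *resonant* if this order is attained in all dimensions. That is, there are $c,\rho_0>0$ such that such an $f$ exists with $\|w\|\le c/\rho$ for all $n>m$ and $\rho<\rho_0$.

Let $\mathcal F_\gamma$ be the Fock space (Bargmann, 1961) of entire functions $G$ on $\mathbb C^m$, real on $\mathbb R^m$, with

$$\|G\|^2=\Big(\frac{2\gamma}{\pi}\Big)^m\int_{\mathbb C^m}|G(z)|^2e^{-2\gamma\|z\|^2}<\infty. \tag{5.1}$$

**Theorem 4** *A value $\gamma$ is resonant if and only if $e^{\gamma h}$ extends to a function in $\mathcal F_\gamma$. Suppose that some value is resonant, and let $G$ be the corresponding extension.*

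*(i) If $G$ has no zero in $\mathbb C^m$, then $h$ is a polynomial of degree at most two and every $\gamma>0$ is resonant.*

*(ii) Otherwise the resonant values are exactly $k_0\gamma_0,(k_0+1)\gamma_0,\ldots$, for some $\gamma_0>0$ and some positive integer $k_0$.*

See Appendix E for the proof. Case (ii) is typical of the boundaries that an SVM itself produces. Take a classifier $\sum_i\mu_iK(x_i,x)+b$ with $b\neq0$, nonzero coefficients, and at least two distinct centers in $\mathbb R^m$. In $\mathbb R^n$ its boundary is $\|x\|^2=h(z)$, where

$$e^{\gamma h(z)}=-\frac1b\sum_i\mu_ie^{-\gamma\|x_i\|^2+2\gamma x_i^Tz}.$$

This function lies in $\mathcal F_\gamma$. It has a complex zero, because a zero-free entire function of exponential type is a single exponential. So case (ii) applies on every ball $U$ where $h$ meets the above conditions.

## 6 Discussion and Conclusion

### 6.1 Grid Search

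For $l=\lceil n^a\rceil$, the grid size (2.1) has the best possible exponent. Suppose that at most $\min(n,l)^{1/2-\eta}$ values of $\ln\sigma^2\in[-10,10]$ are fixed in advance, where $0<\eta<1/2$. Choose $\kappa<a/2$ and $\nu$, with $\kappa/\nu$ not an integer, such that

$$(1/2-\eta)\min(1,a)<\nu<\min(\kappa,1/2).$$

Scaling the inputs by $\sqrt\lambda$ replaces $\gamma$ by $\lambda\gamma$. For each grid point, the set of $\lambda\in[1,2]$ with $\epsilon(\lambda\gamma)<n^{-\nu}$ has measure $O(n^{-\nu})$. Some $\lambda$ avoids all these sets. By Theorem 2, the best value of the bound on the grid then exceeds the true minimum by a positive power of $n$.

For a grid that does not grow with $n$, Theorem 3 says more. After a suitable scaling, every model on the grid has trivial test error, so cross-validation on that grid fails too.

### 6.2 The Bias Term

The bias $b$ is often omitted in theoretical work, but here it causes the resonance. At an integer $\gamma$, the good classifier is the difference between a kernel expansion and a constant, each of size about $1/\rho$. Equation (C.2) below shows that a bias of this size cannot be avoided.

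### 6.3 Remaining Issues

Our examples are asymptotic, and we make no claim that such wells occur in benchmark data. Theorem 3(ii) is proved only at a fixed distance from the integers, while Theorem 2 covers polynomially small distances. The lower bound of Section 6.1 concerns grids fixed in advance, and an adaptive search may need fewer points.

## A Proof of Lemma 1 and Theorem 1

**Proof of Lemma 1.** The Karush-Kuhn-Tucker (KKT) conditions give $\sum\alpha_i=\|w\|^2+C\sum\xi_i^d$, which lies between $\|w\|^2$ and $W$.

If $b>\|w\|+1$, then $f>1$ everywhere, and lowering $b$ slightly reduces the objective. The case $b<-\|w\|-1$ is symmetric.

Next, $2(1-K(x_i,x_j))=\|\phi(x_i)-\phi(x_j)\|^2\le4R^2$. For L2-SVM, Theorem 1 of (Chung et al., 2003) gives $S\ge R^2+0.5/C$. So in both cases $S\ge R^2$, and the Cauchy-Schwarz inequality yields

$$\sqrt B\ge R\|w\|+\Big(\frac12\sum_i\xi_i^d\Big)^{1/2}.$$

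This proves $\sum\xi_i^d\le2B$. Two points with opposite labels satisfy $\xi_i+\xi_j\ge2(1-R\|w\|)$. If $R\|w\|<1$, the last term of the display is therefore at least $1-R\|w\|$. Hence $B\ge1$. $\square$

**Proof of Theorem 1.** Let a dot denote $\partial/\partial\ln\gamma$. Put $\mu_i=\alpha_iy_i$, $\theta_{ij}=\gamma\|x_i-x_j\|^2$, and

$$F(t)=\sum_{i,j}\mu_i\mu_je^{-(1+t)\theta_{ij}}.$$

By Section 5.1 of (Chung et al., 2003), $S$ and $W$ are differentiable, and their derivatives are found by holding the optimal $\beta$ and $\alpha$ fixed:

$$\dot S=\sum_{i,j}\beta_i\beta_j\theta_{ij}e^{-\theta_{ij}},\qquad \dot W=-F'(0).$$

Since $\theta e^{-\theta}\le1-e^{-\theta}$, we have $0\le\dot S\le S$. Thus

$$|\dot B|/B\le1+|F'(0)|/W. \tag{A.1}$$

For the first estimate we use the classical argument for nonnegative functions (Glaeser, 1963). If $|t|\le1$ and $\theta\ge0$, then

$$0\le e^{-\theta}(e^{-t\theta}-1+t\theta)\le t^2e^{-\theta}(e^\theta-1-\theta)\le t^2(1-e^{-\theta}).$$

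For $\theta=\theta_{ij}$, the right side is at most $2t^2S$. Because $\sum\mu_i=0$, the positive products $\mu_i\mu_j$ add up to $(\sum\alpha_i)^2/2\le W^2/2$. Also $F(0)=\|w\|^2\le W$, and $F(t)\ge0$ for $t\ge-1$. Therefore

$$0\le F(t)\le W+tF'(0)+t^2BW\qquad(|t|\le1).$$

Taking $t=\pm B^{-1/2}$ gives $|F'(0)|\le2W\sqrt B$. With (A.1) and $B\ge1$, this proves the estimate $3\sqrt B$.

For the second estimate, let $g$ be standard normal in $\mathbb R^n$ and $A(g)=\sum_j\mu_je^{\mathrm i\sqrt{2\gamma}\,g^Tx_j}$. Then $F(t)=\mathbb E|A(\sqrt{1+t}\,g)|^2$. Differentiating the Gaussian density gives

$$F'(0)/W=\mathbb E[ZY],\qquad Z=\frac{\|g\|^2-n}{2},\qquad Y=\frac{|A(g)|^2}{W}.$$

Now $A$ is $\frac12\sum\alpha_i$ times a convex combination of differences of two of the exponentials. With $K_{ij}=K(x_i,x_j)$, such a difference has fourth absolute moment

$$6-8K_{ij}+2K_{ij}^4=2(1-K_{ij})^2(3+2K_{ij}+K_{ij}^2)\le48S^2.$$

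Hence $\mathbb EY^2\le3B^2$, while $\mathbb EY\le1$. For $k=2\ln(eB)\ge2$, Hölder's inequality gives

$$\mathbb E|ZY|\le\|Z\|_k\|Y\|_1^{1-2/k}\|Y\|_2^{2/k}\le e\|Z\|_k.$$

The standard chi-square moment bound $\|Z\|_k=O(\sqrt{nk}+k)$ and (A.1) finish the proof. $\square$

## B Preliminaries for Theorems 2–4

From here on, $c$ denotes a positive constant that may change between occurrences. Constants and $o(1)$ terms may depend on the fixed parameters. They are uniform in $C$, in $\gamma\in\Gamma$, and over the samples in the stated events.

The functions $w^T\phi(x)$ are exactly those of the form $e^{-\gamma\|x\|^2}G(x)$ with $G$ in the Fock space of $n$ variables, and $\|w\|=\|G\|$ (Steinwart et al., 2006). The monomials $x^\tau$ are orthogonal, with squared norms $\tau!/(2\gamma)^{|\tau|}$. By the Cauchy-Schwarz inequality, in any number of variables,

$$|G(z)|\le\|G\|e^{\gamma\|z\|^2}\quad\text{for complex }z. \tag{B.1}$$

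For $x=(z,v)\in\mathbb R^m\times\mathbb R^{n-m}$, the multinomial theorem gives

$$\Big\|\sum_jG_j(z)\|v\|^{2j}\Big\|^2=\sum_j\|G_j\|^2\,\frac{j!}{\gamma^{2j}}\prod_{i=0}^{j-1}\Big(\frac{n-m}2+i\Big). \tag{B.2}$$

Averaging $f$ over the orthogonal transformations of $v$ does not increase $\|w\|$. By (B.2), the average has the form

$$\bar f(x)=b+e^{-\gamma\|x\|^2}\sum_{j\ge0}G_j(z)\|v\|^{2j},\qquad\|G_j\|\le\|w\|(c/n)^{j/2}. \tag{B.3}$$

The next lemma is a form of the classical two-constants theorem. We include a proof.

**Lemma 2** *Let $\psi_n$ be entire, with $|\psi_n|\le1$ on a set $E_n\subset[-1,0]$ of measure at least $\delta>0$. Suppose that, for some $A>0$, $\psi_n=O(n^A)$ on every fixed disc, with a constant depending on the disc. Then $|\psi_n|\le n^{o(1)}$ on every fixed disc.*

**Proof.** Fix $T\ge1$ and $0<\theta<1$. Let $P$ be the Taylor polynomial of $\psi_n$ at zero of degree $k=\lceil\theta\ln n\rceil$. Cauchy's estimate on the circle of radius $Te^{(A+1)/\theta}$ gives $|\psi_n-P|=O(1/n)$ on $|s|\le T$. So $|P|\le2$ on $E_n$ for large $n$.

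Since $k$ intervals of length $\delta/(2k)$ cannot cover $E_n$, this set contains $k+1$ points at mutual distances at least $\delta/(4k)$. Lagrange interpolation at these points gives, for $|s|\le T$,

$$|P(s)|\le2\sum_{i=0}^k\frac{(4k(T+1)/\delta)^k}{i!\,(k-i)!}\le2\Big(\frac{8e(T+1)}\delta\Big)^k.$$

As $\theta$ can be arbitrarily small, the claim follows. $\square$

For the sample from (3.1), write $x_i=(z_i,r_iu_i)$. By concentration on the sphere, with high probability,

$$|u_i^Tu_j|\le n^{-1/3}\quad\text{for all }i\ne j. \tag{B.4}$$

**Lemma 3** *Let $\eta>0$, and let $\Gamma_n\subset\Gamma$ be a nonrandom set of $O(l)$ values. With high probability, every solution with $\gamma\in\Gamma_n$ and $B(C,\gamma)\le2ln^{-\eta}$ satisfies*

$$\|w\|+1=O(\sqrt B)\qquad\text{and}\qquad\mathbb E(1-yf(x))_+=o(1).$$

**Proof.** By (B.4), $\|x_1-x_2\|\ge1$, so $R^2\ge c$. Lemma 1 then gives $|b|\le\|w\|+1=O(\sqrt B)$ and $\frac1l\sum\xi_i\le(2B/l)^{1/d}=o(1)$.

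We use the standard Rademacher bound (Bartlett and Mendelson, 2002). For fixed $\gamma$ and $A\ge1$, with probability $1-\delta$, the expected hinge loss exceeds the training hinge loss by $O(A\sqrt{\ln(2/\delta)/l})$ at most, uniformly over $\|w\|,|b|\le A$. Take $A=O(\sqrt l\,n^{-\eta/2})$ and $\delta=l^{-2}$, and apply a union bound over $\Gamma_n$. $\square$

## C Proof of Theorem 2

Let $J=\lfloor\kappa/\nu\rfloor$, so that $\nu J<\kappa<\nu(J+1)$.

**Part (i).** Write $\gamma=k+\varepsilon$, where $k$ is an integer and $|\varepsilon|\le n^{-\nu}$. For large $n$ we have $k\ge1$. Define

$$f(x)=\frac2\rho\Big(e^{3k}z^ke^{-\gamma\|x\|^2}\sum_{j=0}^J\frac{(\varepsilon\|x\|^2)^j}{j!}-1\Big).$$

On the data, $e^{3k}z^ke^{-k\|x\|^2}=e^{ky\rho}$. The sum multiplied by $e^{-\varepsilon\|x\|^2}$ is $1+O(|\varepsilon|^{J+1})=1+o(\rho)$. Hence $yf(x)=2k+o(1)\ge1$. By (B.2),

$$W\le\|w\|^2=O\Big(\rho^{-2}\max_{j\le J}(n\varepsilon^2)^j\Big)=O\big(n^{2\kappa+J(1-2\nu)_+}\big).$$

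At $C=1$ we also have $S=O(1)$ and $W\le2l$. This proves (i).

**Part (ii).** Inside $\{\gamma\in\Gamma:\epsilon(\gamma)\ge n^{-\nu}\}$, choose a set $\Gamma_n$ of $O(l)$ values that comes within $1/l$ of every member in $\ln\gamma$. Work on the event of Lemma 3, and suppose that (ii) fails on it for infinitely many $n$. We argue along these $n$.

As $B^{-1/2}$ is Lipschitz, $B(C,\gamma)\le2n^{\Lambda(\nu)-\eta}$ for some $C$ and some $\gamma\in\Gamma_n$. The corresponding solution $f$ has expected hinge loss $o(1)$, and $N=\|w\|+1$ satisfies

$$|b|\le N,\qquad N^2=O(n^{\Lambda(\nu)-\eta}). \tag{C.1}$$

By Jensen's inequality, the average $\bar f$ in (B.3) also has expected hinge loss $o(1)$. Fix an integer $D\ge\max(a,J)$. By (B.1), deleting the terms with $j>D$ changes $\bar f$ by $o(1)$ on the support of the distribution. Define the entire function

$$\Phi(s,t)=\sum_{j=0}^DG_j(e^s)\,(q(s)+t)^j+be^{\gamma(3+s+t)}.$$

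At the point (3.1), $\Phi(s,-y\rho)$ is $e^{\gamma\|x\|^2}$ times the truncated $\bar f$. By Markov's inequality, there is a set $E\subset[-1,0]$ of measure at least $1/2$ on which

$$\Phi(s,-\rho)\ge\tfrac12\qquad\text{and}\qquad\Phi(s,\rho)\le-\tfrac12.$$

Let $M=|b|+\max|G_j(e^s)|$, with the maximum over $j\le D$ and $s\in[-1,0]$. For such $s$ and $|t|\le\rho$, we have $\partial_t\Phi=O(M)$. It follows that $\rho M\ge c$, and that $\Phi(s,0)=O(\rho M)$ on $E$. On every fixed disc, $\Phi(s,0)=O(N)$ by (B.1). Lemma 2 now gives $|\Phi(s,0)|\le\rho Mn^{o(1)}$ on every fixed disc.

The central step is the identity

$$\Phi(s+2\pi\mathrm ik,0)=\Phi(s,2\pi\mathrm ik)\qquad(k\in\mathbb Z),$$

which holds because $q(s+2\pi\mathrm ik)=q(s)+2\pi\mathrm ik$. Consequently,

$$|\Phi(s,2\pi\mathrm ik)|\le\rho Mn^{o(1)}\qquad(s\in[-1,0],\ k=0,\ldots,D).$$

We use this estimate twice. First, the polynomial $\sum_{j\le D}G_j(e^s)X^j$ is $O(|b|)+o(M)$ at the $D+1$ points $X=q(s)+2\pi\mathrm ik$. By Lagrange interpolation, so are its coefficients. Therefore

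$$M=O(|b|),\qquad N\ge|b|\ge c/\rho. \tag{C.2}$$

Second, take the $J$th finite difference in $k$ at $s=0$. It annihilates the terms with $j<J$. By (B.1) and (B.3), the terms with $j\ge J$ contribute $O(Nn^{-J/2})$. Hence

$$|b|\,e^{3\gamma}|e^{2\pi\mathrm i\gamma}-1|^J\le O(Nn^{-J/2})+|b|\,n^{-\kappa+o(1)}.$$

Since $|e^{2\pi\mathrm i\gamma}-1|\ge4\epsilon(\gamma)$, the left side is at least $|b|n^{-\nu J}$. As $\nu J<\kappa$, the last term is negligible, and so $N\ge c|b|n^{J(1/2-\nu)}$. Together with (C.2), this gives

$$N^2\ge cn^{2\kappa+J(1-2\nu)_+}\ge cn^{\Lambda(\nu)},$$

which contradicts (C.1). $\square$

## D Proof of Theorem 3

At an integer $\gamma$, Theorem 2(i) with $\nu>\kappa$ gives $B(1,\gamma)=O(n^{2\kappa})$. Since $2\kappa<a$ and the hinge loss bounds the error, part (i) follows from Lemma 3.

For part (ii), we work on an event of high probability with three properties:

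- (B.4) holds.
- The positive class has frequency $p+o(1)$.
- In each class, the empirical distribution function of the $r_i$ is uniformly within $o(1)$ of the distribution function of $\sqrt{q(s)}$.

The last property follows from the Dvoretzky-Kiefer-Wolfowitz inequality, because $q(s)$ has a continuous distribution and $\rho\to0$.

**Step 1: the coefficients are polynomially bounded.** As in (Ghorbani et al., 2021; Donhauser et al., 2021), we split the kernel by degree:

$$K(x,x')=\sum_{j\ge0}e^{-\gamma(z-z')^2-\gamma(r^2+r'^2)}\frac{(2\gamma rr'\,u^Tu')^j}{j!}.$$

Each term is positive semidefinite. The sum $K_{>D}$ of the terms with $j>D$ satisfies

$$|K_{>D}(x,x')|\le|u^Tu'|^{D+1}. \tag{D.1}$$

Let $D_0=\lceil3a\rceil$. The diagonal value $\tau(r)=K_{>D_0}(x,x)$ is the probability that a Poisson variable with mean $2\gamma r^2$ exceeds $D_0$. It is increasing in $r$, and lies in $[c,1]$ for $r\in[1,2]$. By (B.4) and (D.1), the absolute off-diagonal row sums of the matrix $K_{>D_0}$ are $o(1)$.

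Hence $K\succeq K_{>D_0}\succeq cI$. Interpolating the labels shows that $W\le y^TK^{-1}y=O(l)$ for every $C$. By Lemma 1, $\sum\alpha_i$ and $|b|$ are $O(l)$.

Deleting $K_{>D}$ from $f$ leaves

$$f_D(z,ru)=b+e^{-\gamma(z^2+r^2)}\sum_{j\le D}H_j(z,u)r^j,$$

where

$$H_j(z,u)=\sum_i\alpha_iy_ie^{-\gamma\|x_i\|^2+2\gamma z_iz}\frac{(2\gamma r_i\,u_i^Tu)^j}{j!}.$$

Each $H_j$ is homogeneous of degree $j$ in $u$ and entire in $z$. For unit $u$, it is $O(l)$ on every fixed disc.

**Step 2: the low-degree part is not small.** Let $\delta_0=(1-2p)/4$, and suppose that $|f_{D_0}(x_i)|\le\delta_0$ for all $i$. We have

$$y_if(x_i)=\tau(r_i)\alpha_i+y_if_{D_0}(x_i)+o(\max_j\alpha_j).$$

Since $y_if(x_i)\le1$ whenever $\alpha_i>0$, this gives $\max_j\alpha_j=O(1)$. Thus $y_if(x_i)=\tau(r_i)\alpha_i+\theta_i$ with $|\theta_i|\le2\delta_0$. For L1- and L2-SVM respectively, the KKT conditions now yield

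$$\alpha_i=\min\Big\{C,\frac{1-\theta_i}{\tau(r_i)}\Big\}\qquad\text{and}\qquad\alpha_i=\frac{1-\theta_i}{\tau(r_i)+1/C}.$$

In both cases, up to a common factor, $\alpha_i$ lies between $(1-2\delta_0)\chi(r_i)$ and $(1+2\delta_0)\chi(r_i)$ for a monotone function $\chi:[1,2]\to[c,1]$. On our event, the averages of $\chi$ over the two classes differ by $o(1)$, uniformly over such $\chi$. So $y^T\alpha=0$ forces

$$(1-2\delta_0)(1-p)\le(1+2\delta_0)p+o(1).$$

This says $1-2p\le2\delta_0+o(1)$, which is false. Therefore either $|b|\ge c$, or $|H_j(z_i,u_i)|\ge c$ for some $i$ and some $j\le D_0$.

**Step 3: it is not small in most directions.** Fix $D\ge D_0$ so large that $ln^{-(D+1)/3}\le\rho n^{-D_0-1}$ for large $n$. Put

$$M(u)=|b|+\max_{j\le D,\ s\in[-1,0]}|H_j(e^s,u)|.$$

We claim that $\omega=\Pr_u(M(u)<n^{-D_0-1})$ is $o(1)$. This is clear if $|b|\ge c$.

Otherwise we use the inequality of Brudnyi and Ganzburg (1973). For a polynomial $P$ of degree at most $j$, a convex body $V\subset\mathbb R^k$, and a subset $E\subset V$ of positive measure, it states that

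$$\sup_V|P|\le(4k|V|/|E|)^j\sup_E|P|.$$

Apply it to the polynomial $H_j(z_i,\cdot)$ of Step 2. Take $V$ to be the unit ball and $E$ its cone over the exceptional directions. Homogeneity gives $c\le(4n/\omega)^{D_0}n^{-D_0-1}$, which proves the claim.

Call $u$ *regular* if $M(u)\ge n^{-D_0-1}$ and $|u^Tu_i|\le n^{-1/3}$ for all $i$. A test direction is regular with probability $1-o(1)$. For regular $u$, (D.1) gives $f-f_D=O(\rho M(u))$ at all points $(z,ru)$.

**Step 4: few pairs are separated.** Let $E_u$ be the set of $s\in[-1,0]$ for which $yf(x)\ge0$ at both points (3.1), $y=\pm1$. We claim that $E_u$ has measure $o(1)$, uniformly over regular $u$. This will finish the proof, because the conditional error given $(s,u)$ is at least $p$ when $s\notin E_u$.

Suppose instead that $E_u$ has measure at least $\delta>0$ along a sequence of dimensions, samples, parameters and regular directions. Write $M=M(u)$ and

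$$\Psi(s,r)=\sum_{j\le D}H_j(e^s,u)r^j+be^{\gamma(e^{2s}+r^2)}.$$

For $s\in[-1,0]$ and $r\in[-2,2]$, both $\Psi$ and $\partial_r\Psi$ are $O(M)$. If $s\in E_u$, then $f(e^s,ru)$ vanishes at some $r$ within $O(\rho)$ of $\sqrt{q(s)}$. Hence $\Psi(s,\sqrt{q(s)})=O(\rho M)$ on $E_u$.

The product

$$\psi(s)=\Psi\big(s,\sqrt{q(s)}\big)\,\Psi\big(s,-\sqrt{q(s)}\big)$$

is even in the square root, so it is entire. It is $O(\rho M^2)$ on $E_u$ and $O(l^2)$ on every fixed disc. Since $\rho M^2$ is at least a fixed negative power of $n$, Lemma 2 applies. It shows that $\psi/M^2\to0$ uniformly on every fixed disc.

Let $s_n$ attain the maximum in the definition of $M$. Pass to a subsequence along which

$$s_n\to s^*,\qquad\gamma\to\gamma^*\in\Gamma,\qquad b/M\to b^*,\qquad H_j(e^{s_n},u)/M\to H_j^*.$$

Then $|b^*|+\max_j|H_j^*|=1$. Evaluate $\psi/M^2$ at $s_n+2\pi\mathrm ik$ and take the limit. For each integer $k$, some square root $\zeta_k$ of $q(s^*)+2\pi\mathrm ik$ satisfies

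$$\sum_{j\le D}H_j^*\zeta_k^j=-b^*e^{\gamma^*(3+s^*)}e^{2\pi\mathrm i\gamma^*k}.$$

The right side is bounded while $|\zeta_k|\to\infty$, so the polynomial on the left is constant. As $\gamma^*$ is not an integer, comparing $k=0$ with $k=1$ gives $b^*=0$. Then every $H_j^*$ vanishes as well, a contradiction. $\square$

## E Proof of Theorem 4

If $e^{\gamma h}$ extends to $G\in\mathcal F_\gamma$, take

$$f(x)=\frac2{\gamma\rho}\big(G(z)e^{-\gamma\|x\|^2}-1\big).$$

On class $y$ this equals $2(e^{\gamma y\rho}-1)/(\gamma\rho)$, so $\gamma$ is resonant.

Conversely, let $\gamma$ be resonant and fix a small $\rho$. For each $n$, average a separating function as in (B.3). The result still separates, and $|b|\le\|w\|\le c/\rho$. As $n\to\infty$, the terms with $j\ge1$ tend to zero on both classes. Along a subsequence, $-b$ converges to some $\lambda$, and $G_0$ converges weakly, hence pointwise, to some $G_\rho$ with $\|G_\rho\|\le c/\rho$. The margin constraints become

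$$(\lambda+1)e^{-\gamma\rho}\le G_\rho\,e^{-\gamma h}\le(\lambda-1)e^{\gamma\rho}\quad\text{on }U.$$

They imply $\lambda\ge\coth(\gamma\rho)\ge1/(\gamma\rho)$. Thus $G_\rho/\lambda$ is bounded in $\mathcal F_\gamma$, and tends to $e^{\gamma h}$ on $U$ as $\rho\to0$. A weak limit is the required extension.

Now let $\gamma_1$ be resonant, with extension $G$.

If $G$ has no zero, then $h$ extends to an entire function. By (B.1), $\operatorname{Re}h(z)\le\|z\|^2+c$. The Borel-Carathéodory inequality then shows that $h$ is a polynomial of degree at most two. The integral (5.1) for $e^{\gamma h}$ is finite exactly when the quadratic part of $\operatorname{Re}h(z)-\|z\|^2$ is negative definite. This condition does not involve $\gamma$, which proves (i).

Suppose that $G$ has a zero, and let $\mathcal A$ be the additive group generated by the resonant values. Fix $z_0\in U$, near which $h$ extends holomorphically. For $\gamma\in\mathcal A$, the function $e^{\gamma h}$ agrees near $z_0$ with a quotient of entire functions that do not vanish at $z_0$.

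Restrict to the complex line through $z_0$ and a zero of $G$, and let $N\ge1$ be the order of this zero on the line. The logarithmic derivative of the quotient is $(\gamma/\gamma_1)G'/G$. Its residue $N\gamma/\gamma_1$ must be an integer. Hence $\mathcal A=\gamma_0\mathbb Z$ for some $\gamma_0>0$.

The quotient $Q$ that extends $e^{\gamma_0h}$ satisfies $Q^{\gamma_1/\gamma_0}=G$, where the exponent is a positive integer. So $Q$ is locally bounded, and it is entire by Riemann's extension theorem. By the criterion already proved, $k\gamma_0$ is resonant exactly when

$$|Q(z)|e^{-\gamma_0\|z\|^2}\in L^{2k}(\mathbb C^m).$$

This function is bounded, by (B.1) applied to $G$. If the condition holds for $k$, it therefore holds for $k+1$. This proves (ii). $\square$
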